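\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathrm{E}}
\def\T{\mathrm{T}}
\def\tr{\mathrm{tr}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}

\title{Optimality and Limits of the Ego-Cluster Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ego-cluster randomization assigns a common treatment to a focal unit and some of its neighbors. Its variances for the global treatment effect and the spillover effect are known in the linear-in-means model, but it has not been known whether other clusters would do better, or how well the best clusters can be found. We show that on sparse inhomogeneous random networks with growing degree, ego-clusters are asymptotically optimal among all cluster designs, with clusters of any shape subject only to a size restriction. For networks with given expected degrees we find the optimal variance exactly and attain it by choosing egos of lowest degree first. On Erd\H{o}s--R\'enyi networks the best cluster design is exactly $3/2$ times as efficient as complete randomization. Clustering itself is suboptimal there: explicit local designs reach any efficiency below $1+6/\pi\approx2.91$. On arbitrary networks we give a polynomial-time ego-clustering algorithm with a constant-factor guarantee. When degrees are at most logarithmic and an ego may be separated from its alters, the best factor attainable in polynomial time is exactly $2$, unless $\mathrm{NP}=\mathrm{RP}$.
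\end{abstract}

\section{Introduction}\label{sec:intro}
When the outcome of a unit responds to the treatments of its neighbors, the precision of an experiment depends on how treatments are correlated across the network. The usual way to create such correlation is to partition the network and randomize whole clusters \citep{ugander2013,eckles2017}. Many partitions have been proposed, including nets, one-hop clusters with random priorities \citep{ugander2023}, and solutions of cut problems \citep{viviano2023}. Ego-clusters, each made of one unit and some of its neighbors, are among the smallest. They were introduced at LinkedIn because that network has no useful partition into well-separated pieces \citep{saint2019,su2026}.

\citet{liu2026} recently analyzed this design in the linear-in-means model. They expressed the asymptotic variances of the regression estimators through two statistics of the partition. They regarded exact minimization as infeasible and proposed a greedy search, which performed well in simulations but has no guarantee. Their work raises three questions. Is the ego-cluster the right kind of cluster? Is clustering the right kind of design? How close to the best ego-clusters can an efficient algorithm come?

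Other recent work on optimal design addresses different questions. \citet{kandiros2026} and \citet{karwa2026} study minimax risks when outcomes are arbitrary functions of neighborhood treatments. For linear models, \citet{parker2017} search numerically over assignments, and \citet{borusyak2026} and \citet{thiya2026} optimize the treatment covariance by convex relaxation and Gaussian rounding. To our knowledge, neither the best variance attainable by a cluster design in the model of \citet{liu2026} nor the approximability of their clustering problem has been determined.

We give three sets of results. First, on sparse random networks with growing degree, every cluster design with clusters that are not too large is matched by an ego-cluster design, for both effects at once (Theorem~\ref{thm:opt}). The competing clusters may have any radius, may be disconnected, and may be chosen with unlimited computation. For networks with given expected degrees we obtain the optimal variance in closed form (Theorem~\ref{thm:exact}). Second, cluster designs as a class are suboptimal. On Erd\H{o}s--R\'enyi networks their best efficiency relative to complete randomization is $3/2$. Treating the union of a few random neighborhoods achieves $1+\log2\approx1.69$, and designs of longer range approach $2.91$ (Theorem~\ref{thm:beyond}). Third, we give approximation guarantees on arbitrary networks, and a hardness result that matches one of them (Theorems~\ref{thm:round}--\ref{thm:hard}).

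Several tools are borrowed. The division of neighborhood counts into light and heavy ones follows the idea of Kahn and Szemer\'edi \citep{friedman1989}, although here both parts must be evaluated with sharp constants. Rounding by exponential clocks is due to \citet{kleinberg2002} and \citet{buchbinder2013}, and \citet{abraham2012} obtained related guarantees for allocation with complementary items. The hardness proof starts from the covering construction of \citet{feige1998}, in the form used by \citet{feige2004}. Thresholded Gaussian waves on trees appear in \citet{csoka2015} and \citet{lyons2017}.

Section~\ref{sec:frame} sets out the model and the designs. Section~\ref{sec:theo} treats random networks, and Section~\ref{sec:alg} treats algorithms for arbitrary networks. Section~\ref{sec:conc} lists what remains open. All proofs are in the Supplement that follows.

\section{Model and Experimental Design}\label{sec:frame}
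\subsection{Notation, Setup, and Model}
Let $A$ be the adjacency matrix of an undirected network on $[n]$. Unit $i$ has neighbors $\cN_i$, closed neighborhood $\cN[i]=\cN_i\cup\{i\}$ and degree $D_i$. Put $\Delta=\max_iD_i$ and $\cN(I)=\bigcup_{i\in I}\cN_i$. Let $P_{ij}=A_{ij}/D_i$, with the convention $P_{ii}=1$ for an isolated unit, so that $P1_n=1_n$. For a treatment vector $T\in\{0,1\}^n$ the outcomes are
\[
Y=\alpha1_n+\beta T+\gamma PT+\epsilon ,
\]
where the errors are i.i.d.\ with mean zero and variance $\sigma_\epsilon^2$, independently of $(A,T)$. The estimands are the global treatment effect $\tau=\beta+\gamma$ and the spillover effect $\gamma$. We write $z=2T-1_n$ and $\Pi=I-1_n1_n^\T/n$. The vector $1_E$ is the indicator of a set $E$, and $\preceq$ is the positive semidefinite order.

\subsection{Cluster Randomization Designs}
A design is \emph{fair} if $\E z=0$, and we then write $\Sigma=\E zz^\T$. The \emph{cluster design} of a partition $\cE=\{E_k\}$ tosses an independent fair coin for each cluster, so that $\Sigma=\sum_k1_{E_k}1_{E_k}^\T$. Let $e(i)$ be the index of the cluster containing $i$, and let $R_{ik}=(P1_{E_k})_i$. As in \citet{liu2026}, \emph{complete randomization} means the partition into singletons.

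An \emph{ego-cluster} is a set $E$ with $i\in E\subseteq\cN[i]$ for some unit $i$, its ego. The other members are its alters. A \emph{one-hop cluster} is any nonempty subset of some $\cN[i]$, whether or not it contains $i$. Such clusters arise when egos are treated separately from their alters \citep{saint2019} and in the 1-hop-max design \citep{ugander2023}. We call a partition into clusters of these two kinds an \emph{ego partition} and a \emph{one-hop partition}, respectively.

\subsection{Estimation}
Let $c_\tau=(1,1)^\T$ and $c_\gamma=(0,1)^\T$. For $\theta\in\{\tau,\gamma\}$ and a $2\times2$ matrix $J\succeq0$, define
\[
\phi_\theta(J)=\sup_{y:\,c_\theta^\T y=1}\frac1{y^\T Jy},
\]
which equals $c_\theta^\T J^{-1}c_\theta$ when $J$ is invertible. Let $\hat J$ be $1/n$ times the Gram matrix of $(\Pi z,\Pi Pz)$. Given $T$, the least squares estimator of $\theta$ has variance $4\sigma_\epsilon^2\hat v_\theta/n$, where $\hat v_\theta=\phi_\theta(\hat J)$. With Gaussian errors, no estimator has a smaller worst-case conditional mean squared error.

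For a fair design put
\[
m_1=\frac{\tr(P\Sigma)}n,\qquad m_2=\frac{\tr(P\Sigma P^\T)}n,\qquad
J=\begin{pmatrix}1&m_1\\m_1&m_2\end{pmatrix},\qquad b=m_2-m_1^2,
\]
and $v_\theta=\phi_\theta(J)$. When $b>0$,
\begin{equation}\label{eq:v}
v_\gamma=1/b,\qquad v_\tau=1+(1-m_1)^2/b .
\end{equation}
For a partition, $m_1=n^{-1}\sum_iR_{ie(i)}$ and $m_2=n^{-1}\sum_{i,k}R_{ik}^2$. Thus $1-m_1$ is the average loss rate $\bar r_n$ of \citet{liu2026}, $b$ is their $b_n$, and $4\sigma_\epsilon^2v_\theta$ is the asymptotic variance in their Theorem~2.

Taking $y=(0,1)^\T$ gives $v_\theta\ge1/m_2$ and $1/\hat v_\theta\le\|\Pi Pz\|^2/n$. Hence
\begin{equation}\label{eq:info}
\E(1/\hat v_\theta)\le\cI:=\E\|\Pi Pz\|^2/n .
\end{equation}
The bound \eqref{eq:info} holds for every design and involves no approximation. For local designs, $v_\theta$ describes the realized variance. We say that a design has \emph{range} $r$ if the treatments of any two sets of units at distance greater than $r$ are independent. One-hop partitions have range $2$.

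\begin{lemma}\label{lem:real}
Consider fair designs of fixed range with $\Delta\le n^{o(1)}$ and $b\ge n^{-o(1)}$. Then $\hat v_\theta/v_\theta\stackrel{P}{\to}1$ and $0\le m_2-\cI\le n^{-1+o(1)}$.
\end{lemma}

\section{Theoretical Results}\label{sec:theo}
In this section the network is random. A design may depend on the realized network in any way, and $v_\theta$ and $\cI$ are computed given the network.

\subsection{Optimality among Cluster Designs}
\begin{assumption}\label{ass:gen}
Edges are independent, with probabilities $p_{ij}$ and $p_{ii}=0$. There are a constant $L\ge1$ and a sequence $d\to\infty$ with $d=n^{o(1)}$ such that $p_{ij}\le Ld/n$ and $d_i:=\sum_jp_{ij}\ge d/L$ for all $i,j$.
\end{assumption}

Assumption~\ref{ass:gen} covers stochastic block models and bounded graphon models whose expected degrees are comparable. The degree may grow arbitrarily slowly. The next assumption is the special case of given expected degrees \citep{chung2002}.

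\begin{assumption}\label{ass:cl}
Assumption~\ref{ass:gen} holds with $p_{ij}=dw_iw_j/n$ for $i\ne j$, where $w_i\in[w_-,w_+]\subset(0,\infty)$. The empirical distribution of the $w_i$ converges to the law of a variable $W$ with $\E W=1$, whose support contains $w_-$.
\end{assumption}

\begin{theorem}\label{thm:opt}
Suppose that Assumption~\ref{ass:gen} holds and $s_n=o(n/d)$, or that Assumption~\ref{ass:cl} holds and $s_n=o(n)$. Fix $\eta>0$. With probability tending to one, for every partition $\cE$ into clusters of at most $s_n$ units there is an ego partition $\cE'$ such that
\[
\E(1/\hat v_\theta\mid A,\cE)\le\cI(\cE)\le\frac{1+\eta}{v_\theta(\cE')}\qquad\text{for both }\theta\in\{\tau,\gamma\}.
\]
\end{theorem}

Lemma~\ref{lem:real} applies to $\cE'$, so the precision on the right is actually realized. The proof shows that whatever a cluster gains over complete randomization comes from units that have a constant fraction of their neighbors in it. These neighborhoods barely overlap, and so they can be detached and used as ego-clusters.

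The condition $s_n=o(n)$ is the one in Assumption~1 of \citet{liu2026}. The conditions of their normal limit force clusters of size $o(\sqrt n)$, so both cases of Theorem~\ref{thm:opt} cover every partition to which that limit applies. The stronger size restriction in the first case has a reason: in a block model, clusters of $s$ units taken within blocks can contribute order $s/n$ to $\cI$, which overtakes $1/d$ when $s\gg n/d$.

\begin{remark}
The bound is uniform in $\cE$, so it also covers randomized partitions. It covers designs that draw i.i.d.\ saturation levels for the clusters and then treat units independently. For those designs $\E z$ is constant, and the covariance of $z$ is $a\sum_k1_{E_k}1_{E_k}^\T+a'I$ with $a,a'\ge0$ and $a+a'\le1$.
\end{remark}

\subsection{The Optimal Variance}
The \emph{lowest-degree rule} repeats one step until all units are assigned. It selects an unassigned unit of least degree and forms an ego-cluster from that unit and all its unassigned neighbors.

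\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass:cl} holds. Let $W'$ be an independent copy of $W$, and set
\[
\kappa=\E\Big(\frac1W\Big)+\frac1{w_-}\,\E\Big(\frac{WW'}{W+W'}\Big).
\]
\begin{enumerate}
\item[(a)] If $s_n=o(n)$, then $\cI(\cE)\le\{\kappa+o_P(1)\}/d$ uniformly over partitions into clusters of at most $s_n$ units.
\item[(b)] Under the lowest-degree rule, $d/\hat v_\theta\stackrel{P}{\to}\kappa$ for both $\theta$. Under complete randomization, $d/\hat v_\theta\stackrel{P}{\to}\E(1/W)$.
\item[(c)] If all $w_i=1$, then $\kappa=3/2$, and the first limit in (b) holds however the next ego is selected among the unassigned units.
\end{enumerate}
\end{theorem}

The best variance of a cluster design is therefore asymptotic to $4\sigma_\epsilon^2d/(\kappa n)$ for both effects. There is no first-order trade-off between them, and no search over partitions is needed.

On Erd\H{o}s--R\'enyi networks the constant has a simple origin. After $tn/d$ egos have been chosen, a new ego retains a fraction $e^{-t}$ of its neighbors, so the gain over complete randomization is $\int_0^\infty e^{-2t}dt=1/2$. For comparison, the two applications in \citet{liu2026} report efficiencies of about $1.48$ and $1.38$ for $\gamma$. Those networks do not follow our model, so the agreement is only suggestive.

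\subsection{Extension beyond Cluster Designs}
We consider two fair designs that are not cluster designs. In both, isolated units toss their own coins. The \emph{union design} draws i.i.d.\ standard exponential variables $\xi_k$ and treats $j$ when $\min_{k\in\cN_j}\xi_k\le(\log2)/D_j$. On a regular network it treats the neighbors of a random set of egos and leaves every other unit in control. The \emph{wave design of order $r$} draws i.i.d.\ standard normal variables $g_k$ and treats $j$ when
\[
G_j=\sum_{\ell=1,3,\ldots,2r-1}d^{-\ell/2}\sum_{k:\,\mathrm{dist}(j,k)=\ell}g_k>0 .
\]

\begin{theorem}\label{thm:beyond}
Suppose that Assumption~\ref{ass:cl} holds with all $w_i=1$, and let $\theta\in\{\tau,\gamma\}$.
\begin{enumerate}
\item[(a)] Under the union design, $d/\hat v_\theta\stackrel{P}{\to}1+\log2$.
\item[(b)] Under the wave design of fixed order $r$, $d/\hat v_\theta\stackrel{P}{\to}1+\frac2\pi(3-\frac2r)$.
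\item[(c)] If $d/\log n\to\infty$, then $d/\hat v_\theta\le4+o_P(1)$ uniformly over all assignments.
\end{enumerate}
\end{theorem}

The union design has the same range as an ego-cluster design, yet it beats every cluster design in Theorem~\ref{thm:exact}. The wave design has efficiency $2.27$ at $r=2$, and its efficiency tends to $1+6/\pi$ as $r$ grows. Hence even the best cluster design attains less than $52\%$ of the available precision.

\section{Ego-Clustering Algorithm}\label{sec:alg}
We now let the network be arbitrary, without isolated units. For $\lambda\in[0,1]$ the criterion is $v_\lambda=\lambda v_\tau+(1-\lambda)v_\gamma$, as proposed by \citet{liu2026}.

\subsection{Fractional Clusters and Rounding}
A \emph{fractional partition} gives weights $x_E\ge0$ to one-hop clusters, with $\sum_{E\ni j}x_E=1$ for every $j$. In the ego version the sets are ego-clusters, each labeled with its ego. The matrix $\Sigma_x=\sum_Ex_E1_E1_E^\T$ defines $J(x)$ and $v_\lambda(x)$ as in Section~\ref{sec:frame}. Since $J(x)$ is linear and $\phi_\theta$ is convex, minimizing $v_\lambda(x)$ is a convex program with at most $n2^{\Delta+1}$ variables. Let $v^*_{\rm hop}$ and $v^*_{\rm ego}$ be its values in the two versions. They are lower bounds on $v_\lambda$ over one-hop partitions and over ego partitions.

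The algorithm solves the program and mixes in the singleton partition with weight $1/\log n$. It then gives each set $E$ an independent exponential clock $t_E$ of rate $x_E$. Each unit is \emph{claimed} by the earliest set containing it. There are three ways to finish.
\begin{itemize}
\item \emph{One-hop rounding.} The units claimed by the same set form a cluster.
\item \emph{Ego rounding.} A set $E$ that claims its own ego $k$ forms a cluster. It retains each alter $j$ that it claims, independently with probability $\exp\{-t_E(\Sigma_x)_{jk}\}$. All other units become singletons.
\item \emph{Union rounding.} No clusters are formed. A unit is treated if and only if it is claimed by time $\log2$.
\end{itemize}

\begin{theorem}\label{thm:round}
If $\Delta=O(\log n)$, the algorithm runs in polynomial time, and
\begin{enumerate}
\item[(a)] one-hop rounding gives a one-hop partition with $v_\lambda\le\{2+o_P(1)\}v^*_{\rm hop}$;
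\item[(b)] ego rounding gives an ego partition with $v_\lambda\le\{4+o_P(1)\}v^*_{\rm ego}$;
\item[(c)] union rounding gives a fair design of range $2$ with $v_\lambda\le\{1/\log2+o(1)\}v^*_{\rm hop}$.
\end{enumerate}
\end{theorem}

The factor $1/\log2\approx1.44$ is smaller than the factor $\pi/2$ guaranteed by Gaussian rounding \citep{nesterov1998}. It uses the fact that $\Sigma_x$ is a mixture of clusters. For larger degrees, a compact linear program still gives a constant factor.

\begin{theorem}\label{thm:all}
Fix $\eta>0$ and suppose that $\Delta=o(n)$. A randomized polynomial-time algorithm finds, with probability tending to one, a single ego partition whose $v_\gamma$ and $v_\tau$ are at most $12+\eta$ and $13+\eta$ times their respective minima over ego partitions.
\end{theorem}

\subsection{The Limit of Efficient Clustering}
\begin{theorem}\label{thm:hard}
For every $\eta>0$ there is a constant $\Delta_0$ such that the following holds for every $\lambda\in[0,1]$. Given a network with $\Delta\le\Delta_0$ and a number $u$, it is NP-hard to distinguish the case in which some ego partition has $v_\lambda\le u$ from the case in which every one-hop partition has $v_\lambda\ge(2-\eta)u$.
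\end{theorem}

Unless $\mathrm{NP}=\mathrm{RP}$, the factor $2$ in Theorem~\ref{thm:round}(a) is therefore the best possible, and the best factor for ego partitions of such networks lies between $2$ and $4$. Union rounding does better because its output is not a partition. The obstruction is the same integral $\int_0^\infty e^{-2t}dt$ that appears in Theorem~\ref{thm:exact}.

\section{Conclusion}\label{sec:conc}
On sparse random networks, ego-clusters extract all the precision that clustering can provide, and further gains require leaving cluster designs. On arbitrary networks, near-optimal ego-clusters can be found efficiently, but only up to a constant factor.

Three questions remain open. We have not determined the best efficiency over all designs on Erd\H{o}s--R\'enyi networks. Theorem~\ref{thm:beyond} places it between $1+6/\pi$ and $4$ when $d/\log n\to\infty$. We have not closed the gap between $2$ and $4$ for clusters that must contain their ego. Finally, our results on random networks need growing degrees and i.i.d.\ errors, and the optimal clusters may be different at fixed degree or under correlated errors.

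\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: Proofs}

\section{Proof of Lemma~\ref{lem:real}}
The variables $z_i$, $(Pz)_i$, $z_i(Pz)_i$ and $(Pz)_i^2$ lie in $[-1,1]$ and depend only on the treatments in $\cN[i]$. For a design of range $r$, terms indexed by units at distance greater than $r+2$ are independent. The four averages over $i$ have means $0,0,m_1,m_2$ and variances at most $(\Delta+1)^{r+2}/n=n^{-1+o(1)}$. Hence $\hat J-J=O_P(n^{-1/2+o(1)})$. Since $\det J=b$ and $\tr J\le2$, we have $J\succeq(b/2)I$, which gives the first claim. The difference $m_2-\cI$ is the variance of the second average. \qed

\section{Proof of Theorem~\ref{thm:opt}}
All error terms in this section and the next are uniform over partitions. Call $i$ \emph{good} if $|D_i-d_i|\le d^{3/4}$, and \emph{bad} otherwise. By the Chernoff bound, a unit is bad with probability at most $2e^{-c\sqrt d}$, where $c>0$ depends only on $L$. Put $h=n^{-1}\sum_i1/d_i$, which is of order $1/d$. Chernoff bounds and first and second moments give the following facts.
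\begin{itemize}
\item The number of bad units and the sum of their degrees are $o_P(n/d)$.
\item $\Delta=O_P(d+\log n)$, and the number of triangles is $O_P(d^3)$.
\item $\sum_i(D_i-d_i)^2=O_P(nd)$ and $\sum_iD_i/d_i^2=nh+o_P(n/d)$.
\end{itemize}

For an ego partition, let $B_i$ be the set of alters of $i$, which is empty if $i$ is not an ego. Define
\[
\Psi=\frac1n\sum_{i\text{ good}}\frac{|B_i|^2}{d_i^2}.
\]
Since $\sum_i|B_i|\le n$ and $|B_i|\le2d_i$ for good $i$, we have $\Psi=O(1/d)$.

\begin{lemma}\label{lem:ego}
Every ego partition satisfies $1/v_\theta\ge h+\Psi-o_P(1/d)$ for both $\theta$.
\end{lemma}
\begin{proof}
For good $i$ we have $\sum_kR_{ik}^2\ge(|B_i|^2+D_i-|B_i|)/D_i^2$. Summing gives $m_2\ge h+\Psi-o_P(1/d)$.

Next consider $nm_1=\sum_iR_{ie(i)}$. Good egos contribute $\sum|B_i|/D_i=O(n/d)$. A good alter is adjacent within its cluster to the ego and possibly to other alters, and each edge between two alters of one cluster determines a distinct triangle. Good alters therefore contribute $O_P\{(n+d^3)/d\}$. Bad units contribute $o_P(n/d)$. Hence $m_1=O_P(1/d)$ and $b\ge h+\Psi-o_P(1/d)$. By \eqref{eq:v}, $1/v_\theta\ge b/(1+b)$, and the claim follows.
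\end{proof}

Fix $\delta\in(0,1)$ and a sequence $s_n=o(n)$. For a set $E$ write
\[
t_{iE}=|\cN_i\cap E|,\qquad\mu_{iE}=\sum_{j\in E}p_{ij},\qquad
\psi_{iE}=\{(t_{iE}-\mu_{iE})^2-t_{iE}\}\,1\{t_{iE}\le\delta d\}.
\]
The next lemma shows that light counts gain almost nothing over complete randomization, however $E$ is chosen.

\begin{lemma}\label{lem:light}
With probability tending to one, every $E$ with $|E|\le s_n$ satisfies
\[
\sum_i\psi_{iE}/d_i^2\le72L^2\delta|E|/d .
\]
\end{lemma}
\begin{proof}
Fix $E$ with $|E|=s\ge1$. Put $\nu=s/n=o(1)$, $\bar\mu=Ld\nu$ and $\zeta=\log(1/\nu)/(12\delta d)$. Fix $i$ and drop the subscripts. Then $t$ is a sum of independent Bernoulli variables with mean $\mu\le\bar\mu$, and we may assume $\mu>0$. Below, $K$ denotes absolute constants. We need three estimates.

First, $\E\psi\le0$. Indeed $\E\{(t-\mu)^2-t\}\le0$, while for large $n$ we have $(t-\mu)^2\ge t^2/4\ge t$ whenever $t>\delta d$.

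Second, $\E|\psi|^3\le K(\mu^2+\mu^3)$. For $\mu\ge1$ this follows from $\E(t-\mu)^6+\E t^3\le K\mu^3$. For $\mu\le1$, note that $|\psi|\le2\mu$ when $t\le1$, that $|\psi|\le t^2$ when $t\ge2$, and that $\Pr(t=m)\le\mu^m/m!$.

Third, $\E e^{3\zeta\psi_+}\le3$. To see this, let $H(t)=t\log(t/\mu)-t+\mu$. The Chernoff bounds for the two tails give $\Pr\{H(t)\ge y\}\le2e^{-y}$, so $\E e^{H(t)/2}\le3$. By Taylor's formula,
\[
H(t)=(t-\mu)^2\int_0^1\frac{(1-u)\,du}{(1-u)\mu+ut}.
\]
The integral decreases in both $t$ and $\mu$. For $t\le\delta d$ it is thus at least its value at $t=\delta d$ and $\mu=\bar\mu$. That value is at least $\log\{\delta/(eL\nu)\}/(\delta d)$, which exceeds $6\zeta$ for large $n$. Hence $3\zeta\psi_+\le H(t)/2$, as required.

We now use $e^y\le1+y+y^2e^{y_+}$ and H\"older's inequality with exponents $3/2$ and $3$. For any $a\in[0,1]$, the three estimates give
\[
\E e^{a\zeta\psi}\le1+K\zeta^2(\bar\mu^{4/3}+\bar\mu^2).
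\]
The variables $\psi_{iE}$ are functions of independent edges, and each edge enters at most two of them. For nonnegative functions $f_i$ with this property, the inequality of \citet{finner1992} states that $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$. Take $a_i=\{d/(Ld_i)\}^2\le1$. Then
\[
\log\E\exp\Big(\frac\zeta2\sum_ia_i\psi_{iE}\Big)\le Kn\zeta^2(\bar\mu^{4/3}+\bar\mu^2)=O\{s\nu^{1/3}\log^2(1/\nu)\},
\]
which is at most $s$ for large $n$. By Markov's inequality,
\[
\Pr\Big(\sum_ia_i\psi_{iE}>72\delta ds\Big)\le e^s\nu^{3s}.
\]
There are at most $(e/\nu)^s$ sets of size $s$. The total failure probability is therefore at most $\sum_{s\ge1}(es_n/n)^{2s}$, which tends to zero.
\end{proof}

The next lemma shows that heavy neighborhoods within a cluster are nearly disjoint.

\begin{lemma}\label{lem:heavy}
With probability tending to one, the following holds for every $E$ with $|E|\le s_n$. If $t_{iE}>\delta d$ for all $i\in I$, then $\sum_{i\in I}t_{iE}\le(1+\delta)|E|$.
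\end{lemma}
\begin{proof}
A sum of independent Bernoulli variables with mean at most $\mu$ is at least $u$ with probability at most $(e\mu/u)^u$. We use this bound twice.

First, with probability tending to one, every set $I$ of size $m\le n/d$ spans at most $m\sqrt d$ edges. Indeed, put $y=m/n\le1/d$. The probability of a violation at size $m$ is at most
\[
(e/y)^m(eL\sqrt d\,y)^{m\sqrt d}\le(e/y)^m(eL\sqrt y)^{m\sqrt d}\le d^{-m}
\]
for large $d$.

Now suppose that the claim fails for a set $E$ of size $s=\nu n$, and take a minimal violating set $I$. Then $\sum_{i\in I}t_{iE}\le3s$, so $|I|\le m:=3s/(\delta d)\le n/d$. The sum counts an edge twice only if the edge lies within $I$. Hence at least $(1+\delta)s-m\sqrt d\ge(1+\delta/2)s$ distinct edges join $I$ to $E$. For fixed $I$ and $E$, the expected number of such edges is at most $3Ls\nu/\delta$. The probability that such a pair exists with $|E|=s$ is thus at most
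\[
(e/\nu)^s\,(en/m)^m\,(3eL\nu/\delta)^{(1+\delta/2)s}.
\]
Since $d\to\infty$, we have $m\log(en/m)=o\{s\log(1/\nu)\}$. The display is therefore at most $\nu^{\delta s/4}$ for large $n$, and its sum over $1\le s\le s_n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $t_{ik},\mu_{ik},\psi_{ik}$ for the quantities above with $E=E_k$.

\emph{Step 1: centering.} For any numbers $\pi_k$,
\[
n\cI(\cE)=\sum_k\|\Pi P1_{E_k}\|^2\le\sum_{i,k}(R_{ik}-\pi_k)^2 .
\]
In the first case of the theorem take $\pi_k=0$. In the second take $\pi_k=\sum_{j\in E_k}w_j/\sum_jw_j$. Each bad unit contributes at most $2$ to the right side. For a good unit,
\[
R_{ik}-\pi_k=\frac{t_{ik}-\mu_{ik}}{D_i}+\frac{\mu_{ik}-\pi_kD_i}{D_i}.
\]
We claim that $\sum_{i,k}(\mu_{ik}-\pi_kD_i)^2=o_P(nd)$. In the first case, $\sum_k\mu_{ik}^2\le d_iLds_n/n=o(d)$. In the second case,
\[
\mu_{ik}-\pi_kD_i=\pi_k(d_i-D_i)+\frac{dw_i^2}{n}\big(\pi_k-1\{i\in E_k\}\big),
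\]
and the claim follows from $\sum_k\pi_k^2\le\max_k\pi_k=o(1)$. The triangle inequality now gives
\begin{equation}\label{eq:Q}
\sqrt{n\cI(\cE)}\le\{1+o(1)\}\sqrt Q+o_P(\sqrt{n/d}),\qquad
Q=\sum_{i\text{ good}}\sum_k\frac{(t_{ik}-\mu_{ik})^2}{d_i^2}.
\end{equation}

\emph{Step 2: light counts.} Let $I_k$ be the set of good units with $t_{ik}>\delta d$. For these units $(t_{ik}-\mu_{ik})^2\le t_{ik}^2$. For all units, $(t_{ik}-\mu_{ik})^21\{t_{ik}\le\delta d\}\le t_{ik}+\psi_{ik}$. Since $\sum_kt_{ik}=D_i$, Lemma~\ref{lem:light} gives
\[
Q\le nh+\sum_k\sum_{i\in I_k}\frac{t_{ik}^2}{d_i^2}+\{72L^2\delta+o_P(1)\}\frac nd .
\]

\emph{Step 3: heavy counts.} Let $E_k'=E_k\cap\cN(I_k)$. Lemma~\ref{lem:heavy}, applied to $E_k'$, gives $\sum_{i\in I_k}t_{ik}\le(1+\delta)|E_k'|$. In particular, $I=\bigcup_kI_k$ has at most $2n/(\delta d)$ members.

We construct $\cE'$ as follows. Make every member of $I$ an ego. Assign each unit of $E_k'\setminus I$ to one of its neighbors in $I_k$, and leave all remaining units as singletons. Let $a_{ik}\le t_{ik}$ be the number of units of $E_k$ assigned to $i\in I_k$. Then
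\[
\sum_k\sum_{i\in I_k}(t_{ik}-a_{ik})\le\delta n+|I| .
\]
Moreover $t_{ik}^2-a_{ik}^2\le4d_i(t_{ik}-a_{ik})$, because $t_{ik}\le2d_i$, and $\sum_ka_{ik}^2\le|B_i|^2$. Hence
\[
\sum_k\sum_{i\in I_k}\frac{t_{ik}^2}{d_i^2}\le n\Psi(\cE')+\{4L\delta+o(1)\}\frac nd .
\]
Together with Step 2 and \eqref{eq:Q}, this yields
\begin{equation}\label{eq:main}
\cI(\cE)\le h+\Psi(\cE')+\{76L^2\delta+o_P(1)\}/d .
\end{equation}
Since $h\ge1/(Ld)$, the theorem follows from Lemma~\ref{lem:ego} and \eqref{eq:info} on taking $\delta$ small.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
Let $F(t)=1-\E e^{-tW}$. This function is concave, $F'(0)=1$, and
\[
\int_0^\infty F'(t)^2dt=\E\Big(\frac{WW'}{W+W'}\Big).
\]

\begin{lemma}\label{lem:major}
Let $a_i\ge0$ and $f_i\in[0,2]$. Suppose that $\sum_{i\in I}a_if_i\le F(\sum_{i\in I}a_i)+\eta$ for every index set $I$. Then $\sum_ia_if_i^2\le\int_0^\infty F'(t)^2dt+4\eta$.
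\end{lemma}
\begin{proof}
For $y>0$, take $I=\{i:f_i>y\}$ to obtain
\[
\sum_ia_i(f_i-y)_+\le\sup_{t\ge0}\{F(t)-yt\}+\eta=\int_0^\infty\{F'(t)-y\}_+dt+\eta .
\]
Integrate over $y\in(0,2)$ and multiply by two.
\end{proof}

Put $a_i=dw_i/n$ and $a(I)=\sum_{i\in I}a_i$. Fix a constant $t_0$ and a nonrandom set $U\subseteq[n]$. Uniformly over sets $I$ with $|I|\le t_0n/d$,
\begin{equation}\label{eq:cover}
\frac{|U\cap\cN(I)|}n=\frac1n\sum_{j\in U}\big(1-e^{-w_ja(I)}\big)+o_P(1).
\end{equation}
To see this, fix $I$. The events $\{j\in\cN(I)\}$ for $j\notin I$ are independent, with probabilities $1-e^{-w_ja(I)}+O(d/n)$. By Hoeffding's inequality, a deviation of any fixed size has probability $e^{-\Omega(n)}$, whereas there are only $e^{o(n)}$ sets $I$. For $U=[n]$, the right side of \eqref{eq:cover} is $F(a(I))+o_P(1)$.

\emph{Upper bound.} If $|I|>t_0n/d$, then $F(a(I))\ge F(w_-t_0)$, which tends to one as $t_0\to\infty$. Hence $|\cN(I)|/n\le F(a(I))+o_P(1)$ uniformly over all $I$. For an ego partition and good $i$, put $f_i=|B_i|/(dw_i)\le2$. The sets $B_i\subseteq\cN_i$ are disjoint, so $\sum_{i\in I}a_if_i\le|\cN(I)|/n$. We have $d_i=\{1+o(1)\}dw_i$ and $d/n\le a_i/w_-$. Lemma~\ref{lem:major} therefore gives
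\[
d\Psi\le\frac{1+o(1)}{w_-}\sum_{i\text{ good}}a_if_i^2\le\frac1{w_-}\int_0^\infty F'(t)^2dt+o_P(1).
\]
Since $dh\to\E(1/W)$, part (a) follows from \eqref{eq:main}.

\emph{Attainment.} Fix $\eta>0$ and $t_0$, and let $U=\{j:w_j\le w_-+\eta\}$. This set contains a positive fraction of the units. Consider the first $\lfloor t_0n/d\rfloor$ steps of the rule. When the current set of egos is $I$, the assigned units are exactly $I\cup\cN(I)$. By \eqref{eq:cover}, with probability tending to one, $U$ contains an unassigned good unit throughout these steps. Every good ego chosen in them therefore has $w_i\le w_-+2\eta$.

Divide these steps into $M$ runs of nearly equal length, with $M$ fixed. Suppose that $a(I)$ rises from $t$ to $t'$ during a run. Bad egos acquire $o_P(n)$ alters in total. By \eqref{eq:cover}, the good egos of the run thus acquire $n\{F(t')-F(t)+o_P(1)\}$ alters. The Cauchy--Schwarz inequality, applied to these egos, gives
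\[
\sum\frac{|B_i|^2}{dw_i}\ge n\left[\frac{\{F(t')-F(t)\}^2}{t'-t}-o_P(1)\right].
\]
The runs cover $[0,w_-t_0-o(1)]$ with mesh at most $w_+t_0/M+o(1)$, and $F'$ is Lipschitz. Summing over runs and letting $M$ grow, we obtain
\[
d\Psi\ge\frac1{w_-+2\eta}\int_0^{w_-t_0}F'(t)^2dt-o_P(1).
\]
Since $\eta$ and $t_0$ are arbitrary, Lemma~\ref{lem:ego} gives $d/v_\theta\ge\kappa-o_P(1)$. Conversely, $d/v_\theta\le dm_2\le\kappa+o_P(1)$ by part (a) and Lemma~\ref{lem:real}. Lemma~\ref{lem:real} also lets us replace $v_\theta$ by $\hat v_\theta$.

Under complete randomization, $m_1=o_P(1/d)$ and $m_2=h+o_P(1/d)$, which completes (b). The order of selection was used only to bound the weights of the egos, so (c) follows as well. \qed

\section{Proof of Theorem~\ref{thm:beyond}}
Take $r=1$ for the union design. Call $i$ \emph{regular} if the ball of radius $2r+1$ around it induces a tree and contains only good units. The expected number of units whose ball contains a cycle is $n^{o(1)}$. Counting paths that end at a bad unit shows that the expected number of units whose ball contains a bad unit is $O(nd^{2r+1}e^{-c\sqrt d})$ for some $c>0$. Hence units that are not regular contribute $o_P(1/d)$ to $m_1$ and $m_2$.

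Let $i$ be regular. In both designs, a treatment depends only on variables at odd distance from the unit. Since the ball is a tree, $z_i$ is independent of $z_j$ for every $j\in\cN_i$, and so $m_1=o_P(1/d)$. Suppose that $\Sigma_{jj'}=\{\varrho+o(1)\}/d$ uniformly over distinct neighbors $j,j'$ of regular units. Then $m_2=\{1+\varrho+o_P(1)\}/d$. Equation \eqref{eq:v} and Lemma~\ref{lem:real} give $d/\hat v_\theta\stackrel{P}{\to}1+\varrho$. It remains to find $\varrho$.

For the union design, $j$ and $j'$ share only the variable $\xi_i$. Therefore
\[
\Sigma_{jj'}=4\Pr(T_j=T_{j'}=0)-1=2^{1/\max(D_j,D_{j'})}-1,
\]
and $\varrho=\log2$.

For the wave design, $G_j$ has variance $r+o(1)$. For each odd $\ell\le2r-1$, there are $\{1+o(1)\}d^{\ell-1}$ units at distance $\ell$ from both $j$ and $j'$. For each odd $\ell\le2r-3$, there are $\{1+o(1)\}d^\ell$ units at distance $\ell$ from $j$ and $\ell+2$ from $j'$, and equally many with the roles reversed. No other units enter both sums. The covariance of $G_j$ and $G_{j'}$ is thus $\{3r-2+o(1)\}/d$. The signs of centered normal variables with correlation $y$ have covariance $(2/\pi)\arcsin y$, so $\varrho=(2/\pi)(3-2/r)$.

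For (c), let $D=\mathrm{diag}(D_1,\ldots,D_n)$. When $d/\log n\to\infty$, we have $\min_iD_i=\{1-o_P(1)\}d$, and $\|A-\E A\|\le\{2+o_P(1)\}\sqrt d$ by \citet{benaych2020}. Since $P1_n=1_n$ and $(\E A)\Pi=-(d/n)\Pi$,
\[
\|\Pi Pz\|\le\|P\Pi z\|=\|D^{-1}\{A-\E A-(d/n)I\}\Pi z\|\le\{2+o_P(1)\}\sqrt{n/d}
\]
for every $z$. Now use $1/\hat v_\theta\le\|\Pi Pz\|^2/n$. \qed

\section{Proofs of Theorems~\ref{thm:round} and~\ref{thm:all}}
\begin{proof}[Proof of Theorem~\ref{thm:round}]
We have $y^\T Jy=n^{-1}\tr\{(y_1I+y_2P)\Sigma(y_1I+y_2P)^\T\}$. Hence $\Sigma\succeq c\Sigma_x$ implies $J\succeq cJ(x)$ and $v_\lambda\le v_\lambda(x)/c$. The singleton partition has $J=\mathrm{diag}(1,n^{-1}\sum_i1/D_i)\succeq I/\Delta$. After the mixing step, $v_\lambda(x)$ is therefore within a factor $1+o(1)$ of the value of the program, and $J(x)\succeq I/(\Delta\log n)$. The program has polynomial size, and a relative accuracy of $o(1)$ suffices.

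(a) Let $\tilde E$ be the set of units claimed by $E$. Given $t_E=t$, every member of $E$ is claimed by $E$ with the same probability $e^{-t(1-x_E)}$. A second moment matrix dominates the outer product of the mean, so
\[
\E\big(1_{\tilde E}1_{\tilde E}^\T\big)\succeq\int_0^\infty x_Ee^{-x_Et}e^{-2t(1-x_E)}dt\;1_E1_E^\T=\frac{x_E}{2-x_E}1_E1_E^\T .
\]
Summing over $E$ gives $\E\Sigma\succeq\Sigma_x/2$, where the expectation is over the rounding.

(b) Let $E$ have ego $k$, and let $\tilde E$ be the cluster that it forms, which is empty if $E$ does not claim $k$. The event that $t_E=t$ and $E$ claims $k$ has density $x_Ee^{-t}$. Given this event, an alter $j$ is claimed by $E$ with probability $\exp[-t\{1-(\Sigma_x)_{jk}\}]$, and so it belongs to $\tilde E$ with probability $e^{-t}$. For $y\in\mathbb R^n$ put $p=y_k$ and $q=\sum_{j\in E\setminus\{k\}}y_j$. By Jensen's inequality,
\[
\E(y^\T1_{\tilde E})^2\ge x_E\int_0^\infty e^{-t}(p+e^{-t}q)^2dt=x_E\Big\{\frac{(p+q)^2}4+\frac{(3p+q)^2}{12}\Big\}.
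\]
The singletons add a positive semidefinite term, so $\E\Sigma\succeq\Sigma_x/4$.

In both (a) and (b), the quantities $R_{ie(i)}$ and $\sum_kR_{ik}^2$ lie in $[0,1]$. They depend only on the clocks of sets that meet the ball of radius two around $i$, and on retention coins of units in $\cN[i]$. Terms for units at distance greater than six are therefore independent. It follows that $J-\E J=O_P\{(\Delta+1)^3/\sqrt n\}$. This is negligible relative to the least eigenvalue of $\E J$, which proves (a) and (b).

(c) The time at which a unit is claimed is standard exponential, so the design is fair. Its range is two. For units $j,j'$ with $(\Sigma_x)_{jj'}=s$, the sets containing either one have total rate $2-s$, as in the shock model of \citet{marshall1967}. Hence
\[
\Sigma_{jj'}=4\cdot2^{-(2-s)}-1=\sum_{m\ge1}\frac{(\log2)^m}{m!}s^m .
\]
Entrywise powers of $\Sigma_x$ are positive semidefinite by the Schur product theorem. Thus $\Sigma\succeq(\log2)\Sigma_x$.
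\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The matrix $M=P^\T P$ has nonnegative entries. Use variables $y_{kj}\ge0$ that vanish unless $j\in\cN[k]$, and that satisfy $\sum_ky_{kj}=1$ and $y_{kj}\le y_{kk}$. Maximize
\[
\frac1n\sum_{j,j'}M_{jj'}\sum_k\min(y_{kj},y_{kj'}).
\]
This is a linear program of polynomial size. Its value $m^*$ is at least the $m_2$ of every ego partition. For $u\in(0,y_{kk}]$, the level set $\{j:y_{kj}\ge u\}$ is an ego-cluster with ego $k$. Weighting each level set by the length of its interval of $u$ gives a fractional ego partition $x$ with polynomial support and $m_2(x)=m^*$. In particular $m^*\le1$.

Apply ego rounding to $x$, but retain all claimed alters. A set $E$ claims its ego and any two given members with probability at least $x_E\int_0^\infty e^{-3t}dt=x_E/3$. Since $M$ is nonnegative, the resulting partition has $\E m_2\ge m^*/3$.

Condition on this partition and put $u_k=1_{E_k}^\T P1_{E_k}/n$. The Cauchy--Schwarz inequality gives $\sum_ku_k^2\le(\Delta+1)m_2/n$, and $m_1^2\le m_2$. Now dissolve each cluster into singletons independently with probability $1/2$. Singletons contribute nothing to $m_1$, so the new partition satisfies
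\[
\E b\ge\frac{m_2}2-\frac{m_1^2}4-\frac14\sum_ku_k^2\ge\{1-o(1)\}\frac{m_2}4 .
\]
Unconditionally, $\E b\ge\{1-o(1)\}m^*/12$, while $0\le b\le m^*$. The best of $n$ independent repetitions therefore has $b\ge m^*/(12+\eta)$ with probability tending to one. By \eqref{eq:v}, it has $v_\gamma\le(12+\eta)/m^*$ and $v_\tau\le(13+\eta)/m^*$. Every ego partition has $v_\theta\ge1/m^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
We use the following form of Label Cover \citep{arora1998,raz1998,feige1998}. An instance consists of a biregular bipartite graph on $U\cup V$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{uv}:\mathcal A\to\mathcal B$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For each $\eta_0>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from those in which no labeling satisfies more than a fraction $\eta_0$ (NO). This holds with degrees and label sets bounded by a constant that depends only on $\eta_0$.

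Fix a small $\delta>0$.

\emph{Step 1: a covering problem.} This step is Feige's construction. Fix an integer $k$. The ground set $\Omega$ consists of the tuples $(v,u_1,\ldots,u_k,\chi)$, where $v\in V$, each $u_a$ is a neighbor of $v$, and $\chi:\mathcal B\to[k]$. For $u\in U$ and $\ell\in\mathcal A$, the set $S_{u\ell}$ contains the tuples for which some $a$ has $u_a=u$ and $\chi(\pi_{uv}(\ell))=a$. With $K=|U|$, every set has size $s=|\Omega|/K$. In the YES case, the $K$ sets given by a satisfying labeling partition $\Omega$. We claim that the constants can be chosen so that, in the NO case,
\begin{equation}\label{eq:no}
\text{any $tK$ sets cover at most a fraction $1-e^{-t}+\delta$ of $\Omega$.}
\end{equation}

It suffices to consider $t\le\log(1/\delta)$. The chosen sets define lists $\mathcal L_u\subseteq\mathcal A$ of average size $t$. Draw a uniform tuple and fix a constant $B$. The probability that some $\mathcal L_{u_a}$ has more than $B$ labels is at most $kt/B$.

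For $a\ne a'$, consider the event that $\mathcal L_{u_a}$ and $\mathcal L_{u_{a'}}$ both have at most $B$ labels and have intersecting images at $v$. Its probability is at most $B^2\eta_0$. Otherwise we could label each $u$ at random from its list, and each $v$ by the image of a random label from the list of a random neighbor. This would satisfy more than a fraction $\eta_0$ of the edges in expectation.

When the $k$ images are disjoint, the tuple is uncovered with probability at least $(1-1/k)^{\sum_a|\mathcal L_{u_a}|}$ over the choice of $\chi$. By Jensen's inequality, the covered fraction is therefore at most
\[
1-(1-1/k)^{kt}+kt/B+k^2B^2\eta_0 .
\]
Choosing $k$, then $B$, then $\eta_0$ gives \eqref{eq:no}.

We may assume that every element lies in some set, since otherwise the instance is visibly a NO instance. Repeating every set $\lceil1/\delta\rceil$ times, we may also assume that the family $\mathcal S$ has at least $K/\delta$ members.

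\emph{Step 2: making the sets nearly disjoint.} Let the constant $f$ bound the number of sets containing any element, and fix an integer $q\ge f/\delta$. For each $\omega\in\Omega$, give the sets containing it distinct indices $\iota(S,\omega)\in[f]$. Replace $\Omega$ by $\Omega\times[q]^f$, and replace each $S$ by the $q$ sets
\[
\{(\omega,y):\omega\in S,\ y_{\iota(S,\omega)}=c\},\qquad c\in[q].
\]
The new sets have size $sq^{f-1}$, and any two share at most a fraction $1/q$ of their elements. Each element still lies in at most $f$ sets. A partition by $K$ old sets gives a partition by $qK$ new sets.

Suppose that a family of $tqK$ new sets contains a fraction $x_S$ of the sets derived from $S$. It covers the same fraction of the ground set as is covered, in expectation, by choosing each old set $S$ independently with probability $x_S$. The expected number of old sets chosen is $tK$. By concavity of $1-e^{-t}$, property \eqref{eq:no} holds for the new system with $qK$ in place of $K$. From now on, $\Omega,\mathcal S,s,K$ refer to the new system.

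\emph{Step 3: the network.} Take one unit for each element. For each set $S$, take $N=\lceil s/\delta\rceil$ units, each adjacent to exactly the elements of $S$. The maximum degree is bounded by a constant depending only on $\delta$. We have $n=N|\mathcal S|+|\Omega|$. With $\mu=NK/n$, it follows that $\mu\le\delta$ and $|\Omega|/n\le\delta\mu$.

In the YES case, for each set of the partition, make one of its $N$ units an ego with the elements of the set as alters. Leave all other units as singletons. All $N$ units of each such set have their whole neighborhood in one cluster, so $m_2\ge\mu$. Only elements and their egos contribute to $m_1$, so $m_1\le2\delta\mu$. By \eqref{eq:v},
\[
v_\lambda\le1+1/b\le\{1+O(\delta)\}/\mu .
\]

In the NO case, take any one-hop partition and let $C_j=E_j\cap\Omega$. Every nonempty $C_j$ lies within some set $S_j$. Each element unit contributes at most one to $nm_2$, and so
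\[
nm_2\le|\Omega|+\frac N{s^2}\sum_j\sum_{S\in\mathcal S}|S\cap C_j|^2
\le|\Omega|+\frac N{s^2}\sum_j\Big(|C_j|^2+\frac sq\,f|C_j|\Big).
\]
Apply Lemma~\ref{lem:major} with $F(t)=1-e^{-t}$, weights $1/K$ and values $|C_j|/s$. Its hypothesis holds by \eqref{eq:no}, and it gives $\sum_j|C_j|^2/s^2\le(1/2+4\delta)K$. Hence $m_2\le(1/2+6\delta)\mu$, and
\[
v_\lambda\ge1/m_2\ge\{2-O(\delta)\}/\mu .
\]
Taking $\delta$ small in terms of $\eta$ completes the proof. \qed

\end{document}
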